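# Aggregation and Formula Width: How Well Markov Logic Approximates Relational Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many individuals the factors of an undirected model must join in order to approximate, in total variation, a directed model with a logistic aggregator. The undirected models have no auxiliary variables or quantifiers, but their weights may depend on the population size $n$.

First we consider one child with independent, identically distributed parents whose mean contribution to the log-odds is zero. We determine, up to a constant factor, the number of logical variables that Markov logic needs for every error $2^{-n}\le\varepsilon\le1/2$. Second we extend the lower bound to Markov networks that need not be exchangeable, losing at most a factor $O((\log n)^{1/4})$. Third we consider a model in which each person's happiness depends on whether most of their friends are kind, with friendship and kindness given by fair coins. Here $O(n^{1/4}(\log n)^{3/4})$ logical variables make the error tend to 0, whereas with $o(n^{1/4}/\sqrt{\log n})$ individuals per factor it must tend to 1.

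## 1 Introduction

A directed relational model can give a variable an unbounded number of parents without changing their distribution. In an undirected model, the factors that tie the child to its parents also tie the parents to each other. Poole et al. [2012] proved that a Markov logic network (MLN) with one logical variable per formula cannot keep two or more parents independent unless the child ignores them. This leaves open how much of the side effect can be cancelled by formulae that mention several individuals.

Later negative results concern exact representation or fixed models. Buchman and Poole [2015] proved much broader impossibility results for representing aggregators exactly, including the aggregator of relational logistic regression [Kazemi et al., 2014]. Koponen [2025] separated quantifier-free MLNs from lifted Bayesian networks on large domains, keeping the formulae and weights fixed. These results do not quantify the error that remains when we use wider formulae and refit the weights for each population size.

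We determine that trade-off for two examples of Poole et al., using models without auxiliary variables or quantifiers. There are three kinds of behaviour:

- For one child with balanced independent parents (Example 1) and error $n^{-1/2}\le\varepsilon\le1/2$, the number of logical variables needed is $\Theta(\varepsilon^{-1/2}\log^{1/4}(1/\varepsilon))$. It does not grow with the population.
- For the same model and $2^{-n}\le\varepsilon\le n^{-0.51}$, it is $\Theta(n^{1/4}\log^{3/4}(1/\varepsilon))$. Proposition 1 also covers the transition between these ranges.
- With one child per individual (Example 2), it is $n^{1/4}$, up to logarithmic factors, for *every* fixed error strictly between 0 and 1.

The main tool is Proposition 2, an extrapolation inequality for polynomials that are bounded on most Boolean inputs of certain Hamming weights. The usual symmetrization argument [Minsky and Papert, 1969; Paturi, 1992] fails here, because a log-probability can be arbitrarily large in magnitude on a few exceptional inputs. We treat those inputs as a low-rank perturbation of a matrix polynomial. The third result also uses a recent bound on the average sensitivity of polynomial threshold functions [OpenAI, 2026].

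## 2 Basic Definitions

All random variables are Boolean, the population has $n$ individuals, and logarithms are natural. We write $\sigma(x)=1/(1+e^{-x})$.

A **Markov network of width $d$**, where $d\ge1$, is a normalized product of non-negative factors, each of which depends on ground variables that together mention at most $d$ individuals. Different individuals may have different factors.

An **MLN of width $d$** [Richardson and Domingos, 2006] is a finite set of weighted formulae, without quantifiers or constants, each with at most $d$ logical variables. Its grounding is an exchangeable Markov network of width $d$.

Both kinds of model use only the random variables of the distribution being approximated. Both may be chosen separately for each $n$.

The **error** of $\mu$ as an approximation to $\nu$ is $\frac12\|\mu-\nu\|_1$. If an unnormalized measure satisfies $\|\tilde\mu-\nu\|_1\le\eta<1$, its normalization has error at most $\eta$. Replacing zeros in factors by small positive numbers changes the error arbitrarily little, so in lower bounds we assume that all factors are positive.

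**Level $k$** of $\{0,1\}^n$ is the set of assignments with $k$ ones. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the parameters of the directed model, but not on $n$ or $\varepsilon$.

## 3 Approximating Distributions

### 3.1 Relational Logistic Regression

**Example 1.** The parents $R_1,\dots,R_n$ are independent, and each is true with probability $p\in(0,1)$. If $k$ of them are true, then
$$P(q\mid R_1,\dots,R_n)=\sigma\big(w_0+w_1k+w_2(n-k)\big).$$
We call the model **balanced** if $w_1\ne w_2$ and $pw_1+(1-p)w_2=0$.

If $pw_1+(1-p)w_2\neq0$, the child is deterministic up to an exponentially small probability, and width 1 already gives exponentially small error. The balanced case is the one in which the parents still matter in large populations.

In that case we may assume $a=w_1-w_2>0$, by exchanging $q$ and $\neg q$ if necessary. The conditional probability is then
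$$\sigma_k=\sigma(a(k-t)),\qquad t=pn-w_0/a .$$
For an error $\varepsilon$, put
$$\ell=\log(1/\varepsilon),\qquad \delta=\varepsilon\sqrt n,\qquad h=\max(1,\delta),\qquad T=\max(1,\log(e/\delta)).\tag{1}$$

**Proposition 1.** *Fix a balanced model. For all sufficiently large $n$ and all $2^{-n}\le\varepsilon\le1/2$, let*
$$D=(n\ell)^{1/4}\sqrt{T/h}=
\begin{cases}\varepsilon^{-1/2}\,\ell^{1/4}&\text{if }\varepsilon\ge n^{-1/2},\\[2pt]
(n\ell)^{1/4}\sqrt{\log\big(e/(\varepsilon\sqrt n)\big)}&\text{if }\varepsilon< n^{-1/2}.\end{cases}$$

*(a) Some MLN of width at most $CD$, with finite weights, has error at most $\varepsilon$.*

*(b) Every MLN with error at most $\varepsilon$ has width at least $cD$.*

*(c) Every Markov network with error at most $\varepsilon$ has width at least $c(n\lambda)^{1/4}\sqrt{T/h}$, where $\lambda=\min(\ell,\max(h,T))$.*

The bound in (c) has order $D$ when $\varepsilon\ge n^{-1/2}\log n$ or $\varepsilon\le n^{-0.51}$. Since $\ell\le T+\frac12\log n$, it is always at least $cD/(\log n)^{1/4}$.

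### 3.2 Markov Logic Networks

To prove (a), we approximate the sigmoid by the exponential of a polynomial. Below the threshold, the polynomial only needs to be very negative. Above it, the polynomial needs to be accurate only on the likely counts.

Chebyshev constructions of this kind are familiar from small-error approximation of Boolean functions [Buhrman et al., 1999]. Alman et al. [2016] also save degree by applying one to a window near a threshold.

**Lemma 1.** *Fix $a>0$. Let $t\in\mathbb R$, $W\ge1$ and $\delta>0$, and define $h,T$ from $\delta$ as in (1). There is a polynomial $f$ of degree at most $C(T+\sqrt{WT/h})$ such that $f(k)\le0$ at every integer and*
$$\sum_{k\in\mathbb Z,\ k\le t+W}\big|e^{f(k)}-\sigma(a(k-t))\big|\le C\delta .$$

*Proof.* For $V>0$ and an integer $m\ge2$, put $\tau=V/m^2$ and
$$u(s)=\prod_{i=1}^{m-1}\Big(1-\frac{s}{V\sin^2(\pi i/m)}\Big).$$
This is a rescaled Fejér kernel: $u(V\sin^2\theta)=\sin^2(m\theta)/(m^2\sin^2\theta)$. Its roots are at least $4\tau$, and their reciprocals sum to $(m^2-1)/(3V)$. Hence
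$$0\le u(s)\le\min(1,\tau/s)\ \text{ on }(0,V],\qquad u\ge\tfrac23\ \text{ on }[0,\tau],\qquad u(s)\ge1+\frac{|s|}{4\tau}\ \text{ for }s\le0.\tag{2}$$

Suppose $\delta\ge1$. Take $V=W$, $m=1+\lceil\sqrt{W/\delta}\rceil$ and $f(k)=-u(k-t)^2$. By (2), the total difference between $e^{f(k)}$ and the indicator of $k\ge t$, over $k\le t+W$, is at most $C(1+\tau)\le C\delta$. The total difference between that indicator and the sigmoid is at most $C$.

Suppose $\delta<1$. Take
$$L=\lceil(1+1/a)T\rceil,\qquad V=W+8L,\qquad m=\lfloor\sqrt{V/(2L)}\rfloor .$$
Then $2L\le\tau\le8L$, and both $e^{-L}$ and $e^{-aL}$ are at most $\delta$. Let $K$ be an even integer in $[3\tau,3\tau+2]$. We use the variable $s=k-\lfloor t\rfloor+L$, so that $k\le t+W$ implies $s\le V$. Write $y_s=\log\sigma(a(k-t))$.

Let $P$ be the polynomial of degree at most $K$ with
$$P(i)=y_i/u(i)^{6K}\ \ (1\le i\le2L),\qquad P(i)=0\ \ (2L<i\le K),\qquad P(0)=-L-2B,$$
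where
$$B=\sum_{i=1}^{2L}\binom Ki|P(i)|\le CK\,2^K(3/2)^{6K}.$$
Set $f=u^{6K}P$. Its degree is at most $6Km\le C(T+\sqrt{WT})$.

For an integer $s\le0$ or $s>K$, Lagrange interpolation gives
$$P(s)=\prod_{j=1}^K\Big(1-\frac sj\Big)\cdot\Big[P(0)+\sum_{i=1}^{2L}(-1)^i\binom Ki P(i)\frac{s}{s-i}\Big].$$
The product is positive, as $K$ is even. The bracket lies in $[-L-4B,-L]$, as $|s/(s-i)|\le2$. Thus $f\le0$ at every integer. There are four ranges to sum over:

- For $s\le0$, we have $e^f\le e^{-L(1+|s|)}$, and the sigmoid is at most $e^{-a(L+|s|)}$.
- For $1\le s\le2L$, the approximation is exact.
- For $2L<s\le K$, we have $e^f=1$.
- For $K<s\le V$, the product above is at most $(es/K)^K$ and $u(s)\le K/(3s)$. Therefore $|1-e^f|\le|f|\le CK(e/32)^K(K/s)^{5K}$, which sums to at most $Ce^{-K}$.

The total difference between the sigmoid and 1 over $s>2L$ is at most $Ce^{-aL}$. So each range contributes at most $C\delta$. □

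*Proof of Proposition 1(a).* Let $b(k)=\binom nkp^k(1-p)^{n-k}$ and $W=|w_0/a|+2\sqrt{n\ell}$. Lemma 1 gives a polynomial $f_q$ for $\sigma_k$. Applied to $-k$ and $-t$, it gives a polynomial $f_{\neg q}$ for $1-\sigma_k$. Since $T\le CW$, both have degree at most $CD$.

The formula $q\wedge r(x_1)\wedge\dots\wedge r(x_j)$ has $k^j$ true groundings when $q$ holds, and similarly for $\neg q$. So an MLN of width at most $CD$ can give each world a weight proportional to $p^k(1-p)^{n-k}e^{f_Q(k)}$.

We have $b(k)\le C/\sqrt n$, and $P(|k-t|>W)\le2\varepsilon$ by Hoeffding's inequality. As $e^{f_Q}\le1$, this unnormalized measure is within $C\delta/\sqrt n+C\varepsilon\le C\varepsilon$ of the directed model in $\ell_1$ norm. Replacing $\varepsilon$ by $\varepsilon/C$ changes $D$ by at most a constant factor. □

## 4 Polynomials Near a Threshold

The lower bounds rest on the fact that a low-degree polynomial cannot be small on a long interval and large just to its left. We need freedom in choosing where to test the polynomial.

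**Definition 1.** Let $W>0$, and let $d,r\ge1$ and $M\ge\max(900d,3r)$ be integers. The **cells** are
$$I_i=\big(W(i-1)^2/M^2,\ Wi^2/M^2\big].$$
A **frame** with these parameters consists of integer **nodes** $s_i\in I_i$ for $r\le i\le M$, and an integer **target** $s_*\in[-Wr^2/M^2,0)$. We write $|I|$ for the number of integers in an interval $I$.

### 4.1 One Variable

The next lemma is a sampling inequality in the style of Logvinenko and Sereda. We use two standard facts [Boas, 1954]. If $G$ is entire of exponential type at most $\tau$ and bounded on $\mathbb R$, with supremum norm $\|G\|$ there, then
$$\|G^{(r)}\|\le\tau^r\|G\|\qquad\text{and}\qquad|G(iy)|\le e^{\tau|y|}\|G\|.$$

**Lemma 2.** *For every frame there are numbers $c_i$ with $\sum_i|c_i|\le20^r$ such that $f(s_*)=\sum_ic_if(s_i)$ for every polynomial $f$ of degree at most $3d$.*

*Proof.* By the Hahn–Banach theorem, it suffices to show that $\max_i|f(s_i)|\le1$ implies $|f(s_*)|\le20^r$. Assume $f\ne0$, and let
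$$G(x)=f(Wx^2)\Big(\frac{\sin4x}{4x}\Big)^{12d}.$$
This function is even, has type at most $48d$, and tends to 0 along the real axis.

On $[-\frac14,\frac14]$ we have $\sin(4x)/(4x)>0.84$. Chebyshev's bound for the growth of the polynomial $f(Wx^2)$ outside this interval gives, for $|x|\ge1$,
$$|G(x)|\le\Big(\frac{8|x|}{0.84^2\cdot16x^2}\Big)^{6d}\|G\|<\|G\|.$$
So $\|G\|$ is attained at some $x_0\in[0,1]$.

The points $x_i=\sqrt{s_i/W}$ lie in $((i-1)/M,i/M]$ and satisfy $|G(x_i)|\le1$. As $M\ge3r$, we can choose $r$ of them, with indices increasing in steps of two, all within $3r/M$ of $x_0$. The $j$th and $j'$th chosen points are at least $|j-j'|/M$ apart. Lagrange interpolation with remainder gives
$$\|G\|\le\sum_{j=1}^r\frac{(3r)^{r-1}}{(j-1)!\,(r-j)!}+\frac{(48d)^r(3r/M)^r}{r!}\|G\|\le\frac{(6e)^r}{6}+\frac{\|G\|}2 .$$

Finally, write $s_*=-Wy^2$ with $0<y\le r/M$. Since $\sinh(4y)\ge4y$,
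$$|f(s_*)|\le|G(iy)|\le e^{48dr/M}(6e)^r\le20^r.\qquad\square$$

### 4.2 Many Variables

In $\{0,1\}^{2N}$, call level $N+m$ **slice $m$**. We regard a function $F$ on the cube as a diagonal matrix.

The next lemma uses the classical harmonic decomposition of the slices (see Filmus and Mossel [2015]). It is a form of the Wigner–Eckart theorem, and we include a direct proof.

**Lemma 3.** *Let $F$ have degree at most $d$ on $\{0,1\}^{2N}$, and let $d\le J\le N$. There are a Euclidean space $E=\bigoplus_{j=J}^NE_j$ of dimension at least $\binom{2N}{N-J}$, and isometric embeddings $V_m$ of $E$ into the functions on slice $m$ for $|m|<J$, with the following property. Put*
$$A(m)=V_m^{\top}FV_m,\qquad\kappa_j(m)=\prod_{i=J+1}^j\sqrt{1-m^2/i^2}.$$
*For $\Delta=j'-j\ge0$, the block $A_{j'j}(m)$ is zero if $\Delta>d$. Otherwise it equals $\kappa_{j'}(m)/\kappa_j(m)$ times a matrix polynomial in $m$ of degree at most $d-\Delta$.*

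*Proof.* Let $U$ send each point of the cube to the sum of the points obtained by changing one 0 to a 1. Let $E_j$ be the kernel of $U^\top$ on slice $-j$. Then $\dim E_j\ge\binom{2N}{N-j}-\binom{2N}{N-j-1}$, and these bounds telescope.

For $v\in E_j$, write $e^{zU}v=\sum_mz^{j+m}v_m$, with $v_m$ supported on slice $m$. The matrix $e^{zU}$ is the $2N$-fold tensor power of
$$\begin{pmatrix}1&0\\z&1\end{pmatrix}=O\begin{pmatrix}\sqrt{1+z^2}&0\\0&1/\sqrt{1+z^2}\end{pmatrix}\begin{pmatrix}1&z/(1+z^2)\\0&1\end{pmatrix},\qquad O=\frac1{\sqrt{1+z^2}}\begin{pmatrix}1&-z\\z&1\end{pmatrix}.$$
The tensor power of the last factor fixes $v$, because $U^\top v=0$. Hence $e^{zU}v=(1+z^2)^jO^{\otimes2N}v$.

By linearity, it suffices to treat a monomial $F=\prod_{i\in S}x_i$. For $v'\in E_{j'}$, orthogonality of $O$ gives
$$\sum_mz^{j+j'+2m}\langle v'_m,Fv_m\rangle=(1+z^2)^{j+j'-|S|}\langle v',Y_Sv\rangle,$$
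where $Y_S$ acts as $\begin{pmatrix}z^2&z\\z&1\end{pmatrix}$ on each coordinate in $S$ and as the identity elsewhere.

Put $d'=|S|-\Delta$. A nonzero entry of $Y_S$ between slices $-j$ and $-j'$ joins two points that agree outside $S$. Their numbers of zeros inside $S$ are $\alpha$ and $\alpha+\Delta$ for some $0\le\alpha\le d'$, and the entry is $z^{\Delta+2\alpha}$. So everything vanishes if $d'<0$. Otherwise, comparing coefficients gives
$$\langle v'_m,Fv_m\rangle=\sum_{\alpha=0}^{d'}\gamma_\alpha\binom{2j-d'}{j+m-\alpha}=\binom{2j}{j+m}\sum_{\alpha=0}^{d'}\gamma_\alpha\frac{(j+m)_\alpha\,(j-m)_{d'-\alpha}}{(2j)_{d'}}.\tag{3}$$
Here $(x)_\alpha$ is a falling factorial, and the $\gamma_\alpha$ do not depend on $m$.

The case $S=\emptyset$ shows that the maps $v\mapsto\binom{2j}{j+m}^{-1/2}v_m$ are isometries with orthogonal ranges. Together they define $V_m$. The result now follows from (3), because $\binom{2j}{j+m}\big/\binom{2j'}{j'+m}$ is a constant multiple of $(\kappa_{j'}(m)/\kappa_j(m))^2$. □

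We can now allow exceptional inputs. Counting dimensions to avoid an exceptional set goes back to Aspnes et al. [1994]. Our use of the spaces $E_j$ was suggested by Kane's [2011] restriction of Gaussian polynomials to circles. The closest statement we know is the robust Hegedűs lemma of Srinivasan [2022]. It concerns polynomials that *vanish* on most of a level, whereas we need polynomials that are merely bounded.

**Proposition 2.** *Let $F$ have degree at most $d$ on $\{0,1\}^n$. Take a frame and integers $k^\circ$ and $g\ge1$ such that all the levels below exist. Let $\beta$ be the sum of*

- *the fractions of the levels $k^\circ+gs_i$, for $r\le i\le M$, on which $|F|>1$, and*
- *the fraction of level $k^\circ+gs_*$ on which $F\ge-3\cdot20^r$.*

*If $F$ is symmetric, then $\beta\ge1$. For arbitrary $F$, and any integer $N\ge2(W+1)$ with $gN\le k^\circ\le n-gN$,*
$$\beta\ge\tfrac19\exp\big(-2(W+1)^2/N\big).$$

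*Proof.* A symmetric $F$ is a polynomial of degree at most $d$ in the level. Each fraction is then 0 or 1, and Lemma 2 shows that they cannot all be 0.

For arbitrary $F$, put $J=\lfloor W\rfloor+1$. The nodes are distinct positive integers, so $J\ge d$. First suppose that $n=2N$, $g=1$ and $k^\circ=N$. Let $B_i$ count the points of slice $s_i$ where $|F|>1$. Let $X$ be the set of points of slice $s_*$ where $F\ge-3\cdot20^r$. We claim that
$$|X|+9\sum_iB_i\ge\binom{2N}{N-J}.\tag{4}$$

*Removing the exceptional points.* Divide the indices $j$ of Lemma 3 into consecutive groups of $d$, the last possibly smaller. This divides $A(m)$ into tiles, and $A(m)$ is tridiagonal with respect to these tiles.

Fix a residue modulo 3 for the row group and another for the column group. The resulting submatrix of $A(s_i)$ is a direct sum of individual tiles, padded with zeros. It has at most $B_i$ singular values greater than 1, because on slice $s_i$ the matrix $F$ is a contraction plus a matrix of rank at most $B_i$.

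There are nine pairs of residues. Truncating the singular values of each tile at 1 therefore gives
$$A(s_i)=A_i^0+A_i^1,$$
where $A_i^0$ is tridiagonal with tiles of norm at most 1, and $\operatorname{rank}A_i^1\le9B_i$.

*Extrapolating.* Let $\Gamma(m)$ act as the scalar $\kappa_j(m)$ on $E_j$. By Lemma 3,
$$\Phi(m)=(1-m/W)^d\,\Gamma(m)A(m)\Gamma(m)^{-1}$$
agrees, for integers $|m|\le W$, with a matrix polynomial of degree at most $3d$. Indeed, conjugation cancels the square roots on one side of the diagonal and squares them on the other. Lemma 2 gives
$$\Phi(s_*)=\sum_ic_i\Phi(s_i).$$

Conjugation by $\Gamma(m)^{\pm1}$ multiplies the norm of a tile on the three central diagonals by at most $(1-m^2/J^2)^{-d}$. The scalar factor in $\Phi$ pays for this:

- At a node, $1-m/W\le1-m^2/J^2$.
- At the target, $s_*=-xW$ with $0<x\le1/9$, and $(1+x)(1-x^2)\ge1$.

Solving for $A(s_*)$, we obtain $A(s_*)=A^0+A^1$. Here $A^0$ is tridiagonal with tiles of norm at most $20^r$, so $\|A^0\|\le3\cdot20^r$, and $\operatorname{rank}A^1\le9\sum_iB_i$.

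If (4) failed, there would be a unit vector $v\in\ker A^1$ such that $V_{s_*}v$ vanishes on $X$. Then
$$\langle v,A^0v\rangle=\langle V_{s_*}v,FV_{s_*}v\rangle<-3\cdot20^r,$$
a contradiction. This proves (4).

*The general case.* Choose $2N$ disjoint groups of $g$ coordinates uniformly at random, and identify the variables within each group. Set a uniformly random $k^\circ-gN$ of the other coordinates to 1, and the rest to 0. This does not increase the degree.

Each point of slice $s$ of the new cube maps to a uniformly random point of level $k^\circ+gs$. Taking expectations in (4) gives
$$9\beta\binom{2N}N\ge\binom{2N}{N-J}\ge(1-J/N)^J\binom{2N}N\ge e^{-2J^2/N}\binom{2N}N.\qquad\square$$

## 5 Dependence on Accuracy and Population

*Proof of Proposition 1(b) and (c).* Let $\mu$ be a positive model of width $d$ with error at most $2\varepsilon$. Define
$$F(R)=\log\frac{\mu(q,R)}{p^k(1-p)^{n-k}}.$$
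This is a polynomial of degree at most $d$, and it is symmetric if $\mu$ is an MLN. Let $\operatorname{err}(k)$ be the average of $|e^F-\sigma_k|$ on level $k$. Then
$$\sum_kb(k)\operatorname{err}(k)\le4\varepsilon.\tag{5}$$
Stirling's formula gives
$$b(k)\ge cn^{-1/2}e^{-C(k-t)^2/n}\qquad\text{for }|k-t|\le cn.\tag{6}$$

For (b) set $\lambda=\ell$, and for (c) use the stated $\lambda$. We must show that $d\ge c(n\lambda)^{1/4}\sqrt{T/h}$. Fix a sufficiently small constant $\theta>0$. A small constant $\delta_0$ is chosen in the first case, and the constants of the second case may depend on it.

**Case 1: $\delta<\delta_0$.** Here $h=1$, and $T=1+\ell-\frac12\log n\le\ell$ is large. So $\lambda=T$ in (c). If $\ell\le2T$, then (b) follows from (c). In proving (b), we may therefore assume $\ell>2T$, which implies $\ell<\log n$.

Put $H=40(1+1/a)$. We may assume $\ell\le\theta^2n/H^2$. At that endpoint the bound already has order $n$, so smaller errors are covered by monotonicity and $D\le Cn$. Set
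$$W=\theta\sqrt{n\lambda},\qquad r=\lfloor T/20\rfloor,\qquad M=\lfloor\sqrt{Wr/H}\rfloor,\qquad g=1,\qquad k^\circ=\lceil t+T/a\rceil .$$
Then $W\ge9Hr$, so $M\ge3r$. If $M<900d$, the required bound holds. Suppose instead that $M\ge900d$.

The target $s_*=\lfloor t\rfloor-k^\circ$ is admissible, since $|s_*|\le T/a+2\le Hr\le Wr^2/M^2$. For $i\ge r$, the cell $I_i$ contains at least $i/r$ integers. We claim that each such integer $s$ satisfies
$$b(k^\circ+s)\,|I_i|\ge cn^{-1/2}\delta^{1/8}.\tag{7}$$

We have $|k^\circ+s-t|\le2W$. When $\lambda=T$, (7) follows from (6) for small $\theta$. When $\lambda=\ell<\log n$, it follows from (6) for $s\le\sqrt n$. For larger $s$, we have $i/r\ge\sqrt{s/(4Hr)}\ge n^{1/5}$, while $b(k^\circ+s)\ge cn^{-1/2-1/5}$ for small $\theta$. This proves (7).

Choose in each cell a node minimizing $\operatorname{err}(k^\circ+s)$. By (5), (6) and (7), the values of $\operatorname{err}$ at the node and target levels sum to at most $C\delta^{7/8}$.

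Call an assignment bad if $|e^F-\sigma_k|>\eta$, where $\eta=\delta^{1/4}$. The fractions of bad assignments on these levels sum to at most $C\delta^{5/8}$. For assignments that are not bad:

- At a node, $\sigma_k\ge1-\delta$, so $|F|\le4\eta$.
- At the target, $\sigma_k\le1/2$, so $F<-1/2$.

Since $20^r\le C\delta^{-0.15}$, we have $1/(8\eta)>3\cdot20^r$ for small $\delta_0$. Thus the polynomial $F/(4\eta)$ has $\beta\le C\delta^{5/8}$.

Proposition 2 gives $\beta\ge1$ in (b). In (c), with $N=\lfloor\min(p,1-p)n/2\rfloor$, it gives $\beta\ge ce^{-C\theta^2T}\ge c\delta^{1/8}$. Both are contradictions when $\delta_0$ is small enough.

**Case 2: $\delta\ge\delta_0$.** Here $T\le C$. Let $H$ now be a large constant, and set
$$g=\lceil h\rceil,\qquad W=\theta\sqrt{n\lambda}/g,\qquad r=1,\qquad M=\lfloor\sqrt{W/H}\rfloor .$$
Note that $\delta\le g\le C\delta$. Again we are done unless $M\ge900d$, in which case $H\le W/M^2\le4H$. The constants in the rest of the proof do not depend on $H$.

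Put $I_0=[-W/M^2,-W/(2M^2)]$. Independently choose a uniform $z\in\{0,\dots,g-1\}$ and a uniform integer $s_i\in I_i$ for each $0\le i\le M$. Let $s_*=s_0$, $k^\circ=\lceil t\rceil+z$ and $k_i=k^\circ+gs_i$. We claim that every possible value $k$ of $k_i$ satisfies
$$b(k)\,|I_i|\ge c\sqrt{H/n}.\tag{8}$$

With $i'=\max(i,1)$, we have $|I_i|\ge Hi'/4$ and $|k-t|\le5gHi'^2$. If $|k-t|\le\sqrt n$, (8) follows from (6). Otherwise
$$|I_i|\ge c\sqrt{H\sqrt n/g}\ge c\sqrt{H/\varepsilon}.$$
Also $|k-t|\le2\theta\sqrt{n\ell}$, so (6) gives $b(k)\ge c\sqrt{\varepsilon/n}$ for small $\theta$. This proves (8).

Different pairs $(z,s)$ give different levels. Hence (5) and (8) imply
$$\mathbb E\sum_{i=0}^M\operatorname{err}(k_i)\le\frac{C\varepsilon\sqrt n}{g\sqrt H}\le\frac C{\sqrt H}.$$
Fix a choice satisfying this bound.

Call an assignment bad if $|e^F-\sigma_k|>e^{-62}$. At a node, $\sigma_k\ge1/2$, so assignments that are not bad have $|F|\le1$. At the target, $k-t\le1-H/2$, so for large $H$ they have $F<-60$. Thus $\beta\le C/\sqrt H$.

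Proposition 2 gives $\beta\ge1$ in (b). In (c), take $N=\lfloor\min(p,1-p)n/(2g)\rfloor$. Then $N\ge c\sqrt n$ and $(W+1)^2/N\le C\lambda/g\le C$, so the proposition applies and gives $\beta\ge c$. Both are contradictions for large $H$. □

## 6 Beyond a Single Child

By Proposition 1, bounded width suffices for any fixed accuracy in Example 1. One might expect the same for every relational logistic regression model. The happiness model of Poole et al. [2012, Example 2(b)] shows otherwise.

**Example 2.** Let $kind(y)$ and $friend(y,x)$, for all individuals and all ordered pairs, be independent fair coins. Given them, the variables $happy(x)$ are independent, and $happy(x)$ is true with probability $\sigma(\frac12+S_x)$, where
$$S_x=\sum_yfriend(y,x)\,\big(2\,kind(y)-1\big).$$
The weights are those of Poole et al., and the fair priors are our choice.

**Proposition 3.** *For Example 2:*

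*(a) There are MLNs of width $O(n^{1/4}(\log n)^{3/4})$ with error $O(1/n)$.*

*(b) Every sequence of Markov networks of width $o(n^{1/4}/\sqrt{\log n})$ has error tending to 1.*

*Proof of (a).* Apply Lemma 1 with $\delta=n^{-2}$ and $W=1+3\sqrt{n\log n}$ to obtain polynomials $f_1,f_0$ for $\sigma(\frac12+S)$ and its complement. Their degree is $O(n^{1/4}(\log n)^{3/4})$.

Multiply the uniform prior by $\prod_xe^{f_{happy(x)}(S_x)}$. Expanding $S_x^j$ as a sum over $y_1,\dots,y_j$ expresses this measure as an MLN of the stated width.

For every integer $S$, each $e^{f_i(S)}$ exceeds the corresponding conditional probability by at most $C\delta$. Outside the range of Lemma 1 this holds because $f_i\le0$ and that probability is at least $1-\delta$. So, given any parents, the total mass is at most $(1+C\delta)^n\le2$.

If all $|S_x|\le W-1$, the conditional $\ell_1$ error is at most $(1+C\delta)^n-1=O(1/n)$. By Hoeffding's inequality, the other parent assignments have probability $O(n^{-3})$. □

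Part (b) does not follow by adding up the errors of the children, since factors may join the friends of different people. To separate one child from the others, we use the following result.

**Sensitivity bound** [OpenAI, 2026]. *Let $P$ be a real polynomial of degree at most $d$ on $\{0,1\}^m$. At a uniformly random input, the expected number of coordinates whose flip changes the truth of $P\ge0$ is at most $8d\sqrt m$.*

We apply it to bits that select between two samples. This device comes from noise-sensitivity arguments [Peres, 2004; Diakonikolas et al., 2009].

*Proof of (b).* Let $\nu$ be the directed model. Suppose that, for infinitely many $n$, a positive network $\mu$ of width $d=o(n^{1/4}/\sqrt{\log n})$ has error at most $1-\gamma$. Constants may now depend on $\gamma>0$, and all expectations are under $\nu$.

**Step 1: fixing kindness.** Put $\rho=\mu/\nu$. Then $\mathbb E\rho=1$ and $\mathbb E\min(1,\rho)\ge\gamma$. So $\gamma/4\le\rho\le4/\gamma$ with probability at least $\gamma/2$.

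By the inequalities of Markov and Chebyshev, we can fix an assignment to $kind$, with $u$ unkind people, for which
$$P(\gamma/4\le\rho\le4/\gamma\mid kind)\ge\gamma/4,\qquad\mathbb E[\rho\mid kind]\le C,\qquad|u-n/2|\le C\sqrt n.$$
We condition on this assignment from now on.

Let $X_x\in\{0,1\}^n$ list the variables $friend(y,x)$, negated when $y$ is unkind. If $X_x$ has level $k$, then $S_x=k-u$. The **rows** $(X_x,happy(x))$ are independent and identically distributed. A factor of $\mu$ involves at most $d$ rows, and at most $d$ coordinates of each $X_x$.

In this proof, set
$$T=\lceil2\log n\rceil,\qquad W=\sqrt n,\qquad k^\circ=u+T,\qquad s=k-k^\circ.$$
Choose $M=2^L$ with $2T\le W/M^2\le8T$. Then $M=\Theta(n^{1/4}/\sqrt{\log n})$, so $M\ge900d$ for large $n$.

For $0\le l\le L$, let $Z_l$ be the set of rows with $happy$ true and $0<s\le W4^{-l}$. Each level in $Z_0$ has probability $\Theta(n^{-1/2})$, so $Z_l$ has probability $\phi_l=\Theta(4^{-l})$. Define
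$$\tilde\rho=\rho\prod_{x:\ \text{row }x\in Z_0}\sigma(\tfrac12+S_x).$$
Each factor in this product is at least $1-n^{-2}$, so $\rho/2\le\tilde\rho\le\rho$. With $K=\log(8/\gamma)$, the event $G=\{|\log\tilde\rho|\le K\}$ has probability at least $\gamma/4$. When some rows vary within $Z_0$ and the rest are fixed, $\tilde\rho$ is a constant multiple of $\mu$.

**Step 2: resampling one row.** A **context** $\xi$ consists of a uniformly random individual $x$ and all the other rows. Let $g_l(\xi)$ be the probability of $G$ when row $x$ is drawn conditionally on lying in $Z_l$.

Draw all the rows, and let $A_l$ be the set of individuals whose rows lie in $Z_l$. For each of them, draw a second row from $Z_l$, and let a fair bit select between the two. Then $\log\tilde\rho$ is a polynomial of degree at most $d$ in these bits.

The event $G$ is given by two polynomial inequalities. By the sensitivity bound, the expected number of bits whose flip changes $G$ is at most $16d\,\mathbb E\sqrt{|A_l|}\le16d\sqrt{n\phi_l}$. This expected number equals $2n\phi_l\,\mathbb E[g_l(1-g_l)]$. Therefore
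$$\mathbb E\sum_{l=0}^LM2^{-l}g_l(1-g_l)\le\frac{C(L+1)Md}{\sqrt n}=o(1).\tag{9}$$
Also, by the law of large numbers,
$$\mathbb Eg_0=\mathbb E\big[\mathbf 1_G\,|A_0|/(n\phi_0)\big]\ge\gamma/4-o(1).\tag{10}$$

**Step 3: the other side of the threshold.** Given a context, set $happy(x)$ to true and define
$$F_\xi(X_x)=\log\Big(\rho\cdot\sigma(\tfrac12+S_x)\prod_{x'\ne x:\ \text{row }x'\in Z_0}\sigma(\tfrac12+S_{x'})\Big).$$
This differs from $\log\mu$ by a constant, so it has degree at most $d$. On $Z_0$ it equals $\log\tilde\rho$.

Let $s_*=-2T$, and call a row **wrong** if $happy$ is true and $s=s_*$. A row is wrong with probability $O(n^{-2})$. So with probability $1-o(1)$ the context contains no wrong row.

The $n$ events "row $x$ is the only wrong row" are disjoint, and $\mathbb E\rho\le C$. Level $k^\circ+s_*$ contains a fraction $\Theta(n^{-1/2})$ of the cube. Writing $\operatorname{avg}$ for the average over that level, we get
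$$n\cdot cn^{-1/2}\cdot\mathbb E\big[\mathbf 1_{\{\xi\text{ has no wrong row}\}}\operatorname{avg}e^{F_\xi}\big]\le C.$$
Hence, with probability $1-o(1)$,
$$\operatorname{avg}e^{F_\xi}\le n^{-1/4}.\tag{11}$$

**Step 4: choosing a frame.** By (9), (10) and (11), we can fix a context for which (11) holds, $g_0\ge\gamma/8$, and
$$\omega:=\sum_lM2^{-l}g_l(1-g_l)=o(1).$$
Since $M2^{-l}\ge1$, we have $g_l(1-g_l)\le\omega$ for every $l$. In particular $1-g_0\le8\omega/\gamma$.

The sets $Z_l$ are nested and consecutive ones have comparable probabilities, so $1-g_{l+1}\le C(1-g_l)$. Thus $1-g_l\le8\omega/\gamma$ implies $g_{l+1}\ge1/2$, and then $1-g_{l+1}\le2\omega$. By induction every $g_l$ is at least $1/2$, and so
$$\sum_lM2^{-l}(1-g_l)\le2\omega.$$

Let $\beta(s)$ be the fraction of level $k^\circ+s$ on which $|F_\xi|>K$. Then
$$\sum_{0<s\le W4^{-l}}\beta(s)\le CW4^{-l}(1-g_l).$$
The cells $I_i$ with $M2^{-l-1}<i\le M2^{-l}$ lie in this range, and each contains at least $W2^{-l}/(4M)$ integers. Choose in each cell a node minimizing $\beta(s)$. Summing over $l$ gives
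$$\sum_{i=1}^M\beta(s_i)\le C\sum_lM2^{-l}(1-g_l)=o(1).$$

By (11), the fraction of the target level on which $F_\xi\ge-60K$ is also $o(1)$. So for the polynomial $F_\xi/K$, with $r=g=1$, the quantity $\beta$ of Proposition 2 is $o(1)$. With $N=\lfloor n/4\rfloor$, that proposition bounds it below by a positive constant. This is a contradiction. □

## 7 Conclusion

Formulae that join several individuals can cancel the side effects of aggregation, at a cost that depends on how many aggregators the model contains.

- For one balanced aggregator, any fixed accuracy is attainable at bounded width, provided the weights are refitted as the population changes.
- For the happiness model, refitting does not help at bounded width. The directed model uses two logical variables, yet without auxiliary variables an undirected model needs nearly $n^{1/4}$ individuals per factor to keep any overlap with it.
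- Giving up exchangeability saves at most logarithmic factors in either example.

Two logarithmic gaps remain. In Proposition 1(c), the bound for non-exchangeable networks is short of the construction by up to $(\log n)^{1/4}$ when $\varepsilon$ is near $n^{-1/2}$. In Proposition 3, the two widths differ by $(\log n)^{5/4}$. Our lower bounds do not cover quantified formulae or auxiliary variables.
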